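# High-Order Extrapolated Davis–Yin Splitting: Polylogarithmic Complexity and Quadratic Convergence for Tame Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f+g+h$, where $f$ is weakly convex and non-smooth, $g$ and $h$ are smooth, and all three are semialgebraic or, more generally, globally subanalytic. The known rates for Davis–Yin splitting and its accelerated variants on this class are sublinear unless an error bound or a nondegeneracy condition is added. We show that no such condition is needed once FISTA-type extrapolation is replaced by extrapolation of growing order. A randomized line-search method finds a point with residual at most $\varepsilon$ in $O(\log^2(1/\varepsilon))$ expected Davis–Yin evaluations. The bound is global and non-asymptotic. For semialgebraic problems, its constant depends only on the dimension and on the number and degrees of the defining polynomials. A second method converges R-quadratically on every level-bounded problem of the class, whatever its Kurdyka–Łojasiewicz exponent. Both results apply to plug-and-play reconstruction with gradient-step denoisers.

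## 1 Introduction

Sparse regression, low-rank recovery and image restoration all lead to the problem

$$\min_{x\in\mathbb R^n}\ \varphi(x)=f(x)+g(x)+h(x),\tag{1}$$

where $g$ and $h$ are smooth and no term need be convex. For a step size $\gamma>0$, put

$$y=\operatorname{prox}_{\gamma g}(x),\qquad P(x)=2y-x-\gamma\nabla h(y),\qquad w=\operatorname{prox}_{\gamma f}(P(x)),\qquad r(x)=y-w.\tag{2}$$

Davis–Yin splitting (DYS) [7] is the iteration $x^+=x-\lambda r(x)$. If the residual $r(x)$ vanishes, then $w$ is stationary for $\varphi$.

Wu, Huang and Zeng [23] added extrapolation and plug-and-play (PnP) denoisers to non-convex DYS, with residual rate $O(1/\sqrt k)$. Roy and Gautam [18] combine FISTA-type extrapolation, quasi-Newton directions and a line-search on the Davis–Yin envelope. They state the rate $o(1/\sqrt k)$, and convergence of the iterates for level-bounded semialgebraic problems. Following [21], they also state superlinear convergence to a strong local minimizer at which $r$ has a non-singular Jacobian.

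A similar gap between slow general rates and fast conditional rates appears throughout the literature. A Kurdyka–Łojasiewicz (KL) exponent $\theta>1/2$ gives only sublinear rates [1]. The bounds for momentum methods with a Lipschitz Hessian [11], and for momentum and subgradient methods on semialgebraic functions [13, 5], are polynomial in $1/\varepsilon$. Faster convergence at degenerate solutions is known under extra hypotheses, such as fourth-order growth of a smooth objective [6] or a suitable Hölderian error bound [14]. Some hypothesis is necessary, because general smooth functions on a square already require about $\varepsilon^{-1/2}$ evaluations [22, 2].

We show that the semialgebraic hypothesis, which [18] uses only to obtain convergence, is enough.

### Our contributions

- We find a point with $\|r(x)\|\le\varepsilon$ in $C\log^2(2+\Delta/\varepsilon^2)$ expected evaluations, where $\Delta$ bounds the scaled initial gap (Theorem 1). The constant is uniform over each tame family of problems, so conditioning enters only through the logarithm. The algorithm does not know the family. We are not aware of an earlier polylogarithmic bound for a black-box method on this class, even for $f=0$.
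- We obtain R-quadratic convergence from every starting point, with a bounded number of evaluations per iteration (Theorem 2). The limit may be non-isolated, and $r$ may be singular or non-differentiable there. The KL exponent is arbitrary.
- We apply both results to PnP image restoration (Corollary 1).

Several ingredients are classical. Generic anchors come from probability-one homotopies [4]. Extrapolation in a fractional power of the path parameter is the power series endgame of [17], and is used for degenerate complementarity problems in [19]. Our recursion over coordinates is modelled on Canny's roadmaps [3]. The quantitative Sard estimates, and the covering of a tame curve by logarithmically many analytic charts, follow Yomdin [24, 25].

These are complexity results in exact arithmetic. The constants are not explicit and grow rapidly with $n$, and we make no claim about practical speed. Polynomial dependence on $n$ should not be expected, since finding stationary points of box-constrained quadratic programs is CLS-complete [10].

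Section 2 collects facts from tame geometry, and Section 3 treats the envelope. Section 4 introduces the extrapolation step. Sections 5 and 6 present the two algorithms, and Section 7 covers the PnP setting.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $B(x;s)$ for an open ball, and $e_1,\dots,e_n$ for the standard basis. The Moreau envelope of $f$ is $f^\gamma$, and $\partial$ is the regular subdifferential. A map is holomorphic on a closed disc if it is holomorphic on a neighbourhood of that disc.

### 2.2 Backgrounds

**Definition 1.** A set is *tame* if it is globally subanalytic, and a function is tame if its graph is. A *tame family* consists of fibres of one tame set over a finite-dimensional parameter space.

Semialgebraic functions are tame, and so are restrictions to balls of real analytic functions on $\mathbb R^n$. The semialgebraic functions on $\mathbb R^n$ described by a bounded number of polynomials of bounded degree form a single tame family. The letter $C$ denotes constants that depend only on the family under consideration.

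**Proposition 1** ([8, 9]).

1. Sets defined from tame sets by first-order formulas are tame. A tame map on an open set is $C^2$ outside a relatively closed tame null set.
2. Each member of a tame family of sets has at most $C$ connected components. Any two points of a component are joined in it by a continuous arc with at most $C$ pieces, on each of which all coordinates are $C^1$ and monotone.
3. Each member of a tame family of univariate functions is $C^1$ and monotone on the intervals left after removing at most $C$ points.
4. Let $\Gamma\subset\mathbb R\times\mathbb R^n$ range over a tame family and have discrete fibres over $\mathbb R$. After removing at most $C$ points of $\mathbb R$, the part of $\Gamma$ over each remaining interval is a union of at most $C$ continuous graphs. These graphs again range over a tame family.
5. A tame function of $\mu>0$ has a convergent Puiseux expansion at $0$. If it is positive, it exceeds some power $\mu^N$ for small $\mu$.

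**Proposition 2** (Preparation theorem [15]). Let $u(\lambda,\tau)$ be tame, with $\tau\in\mathbb R$. Its domain has a finite partition into tame cells such that, on each cell whose $\tau$-fibres are open intervals,

$$u=a_0(\lambda)|\tau-\theta(\lambda)|^{\alpha_0}\,U(\zeta),\qquad \zeta=\big(a_i(\lambda)|\tau-\theta(\lambda)|^{\alpha_i}\big)_{i=1}^N .$$

Here $\theta$ and the $a_i$ are tame, the $\alpha_i$ are rational, and $\zeta$ is bounded. The function $U$ is analytic and non-zero near the closure of the range of $\zeta$.

**Lemma 1.** Let $\chi$ range over a tame family of maps from open intervals to $B(0;3)$. There is $C_0\ge1$ with the following property. For each $\chi$ there is a set $Z$ of at most $C_0$ points such that, for every $\tau\notin Z$ in its domain, $\chi$ extends holomorphically to the closed disc with centre $\tau$ and radius $\operatorname{dist}(\tau,Z)/C_0$. The extension is bounded by $C_0$.

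*Proof.* Apply Proposition 2 to each coordinate $u$ of $\chi$, and put the cell endpoints and the points $\theta(\lambda)$ in $Z$. Moving $\tau$ in the complex plane by at most $|\tau-\theta|/C_0$ multiplies each power by $1+O(1/C_0)$. For large $C_0$, the vector $\zeta$ therefore stays in a fixed complex neighbourhood on which $U$ is holomorphic and bounded. Since $|U|$ is bounded below on the real range of $\zeta$, the extension is bounded by $C|u(\tau)|$. ∎

**Definition 2.** Let $\Phi:\mathbb R^n\to\mathbb R^n$ and $0<\rho<1$. A point $x$ is *$\rho$-regular* for $\Phi$ if $\Phi$ is $C^2$ with $\|D^2\Phi\|\le1/\rho$ on $B(x;\rho)$, and $\|D\Phi(x)^{-1}\|\le1/\rho$.

A $\rho$-regular point is also $\rho'$-regular for every $\rho'<\rho$.

**Lemma 2.** Let $\Phi$ range over a tame family of $15$-Lipschitz maps $\mathbb R^n\to\mathbb R^n$. Call $v$ *bad* if $\|\Phi(x)-v\|\le\rho$ for some $x\in B(0;3)$ that is not $\rho$-regular. The set of bad values has volume at most $C\rho$.

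*Proof.* First, for a tame family of sets of bounded diameter, passing to the $\rho$-neighbourhood adds volume at most $C\rho$. To see this, add the segments $[-\rho,\rho]e_i$ one at a time. At each stage every line meets the set in at most $C$ intervals, so Fubini's theorem gives the claim.

Each entry of $D\Phi$ is bounded by $15$ and has at most $C$ monotone pieces on almost every coordinate line. Hence $\int_{B(0;4)}\|D^2\Phi\|\le C$. The points of $B(0;4)$ where $\Phi$ is not locally $C^2$, or where $\|D^2\Phi\|>1/\rho$, therefore have volume at most $C\rho$. The same bound holds for their $\rho$-neighbourhood and for its image under $\Phi$.

At every other irregular point of $B(0;3)$ we have $|\det D\Phi|\le15^{n-1}\rho$. By the area formula, the image of these points also has volume at most $C\rho$. Taking the $\rho$-neighbourhood of the two images finishes the proof. ∎

## 3 Davis–Yin Envelope

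The following assumption is in force throughout.

**Assumption 1.**

1. $f$ is proper, closed and $\beta$-weakly convex.
2. $g$ and $h$ are $L_g$- and $L_h$-smooth, and $\inf\varphi>-\infty$.
3. $\gamma\beta\le1/2$ and $\gamma L\le1/5$, where $L=L_g+L_h$.

With $\psi=g+h$, the Davis–Yin envelope [16, 18] is

$$\varphi^\gamma(x)=f(w)+\psi(y)+\langle\nabla\psi(y),w-y\rangle+\tfrac1{2\gamma}\|w-y\|^2 .$$

One *evaluation* computes (2) and $\varphi^\gamma(x)$ at a single point $x$. Our algorithms access the problem in no other way.

### 3.1 Properties

The envelope need not be differentiable in $x$. In the variable $p=P(x)$, however, it is a difference of two Moreau envelopes, as in [20], and its gradient is the residual.

**Proposition 3.**

1. $I-P$ is $\frac12$-Lipschitz. Hence $P$ is a bijection and $\frac12\|x-x'\|\le\|P(x)-P(x')\|\le\frac32\|x-x'\|$.
2. The function $E=\gamma\varphi^\gamma\circ P^{-1}$ is $4$-smooth, and $\nabla E(P(x))=r(x)$.
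3. $\gamma\varphi(w)+\frac25\|r(x)\|^2\le E(P(x))$ and $\operatorname{dist}(0,\partial\varphi(w))\le\frac{6}{5\gamma}\|r(x)\|$.
4. If $\varphi$ is level-bounded, then so is $E$.

*Proof.* We have $x=y+\gamma\nabla g(y)$, so $x-P(x)=2\gamma\nabla g(y)+\gamma\nabla h(y)$. Since $y$ is a $\frac54$-Lipschitz function of $x$, item 1 follows.

Next, $p=P(x)=y-\gamma\nabla\psi(y)$, which means that $y=\operatorname{prox}_{\gamma(-\psi)}(p)$. Completing the square gives

$$E(p)=\gamma f^\gamma(p)+\gamma\psi(y)-\tfrac12\|y-p\|^2=\gamma f^\gamma(p)-\gamma(-\psi)^\gamma(p).$$

Thus $\nabla E(p)=(p-w)-(p-y)=r(x)$. As functions of $p$, the points $w$ and $y$ are $2$- and $\frac54$-Lipschitz. This proves item 2.

The first inequality in item 3 is the descent lemma for $\psi$. The second follows from $r(x)/\gamma+\nabla\psi(w)-\nabla\psi(y)\in\partial\varphi(w)$. For item 4, an upper bound on $E$ bounds $w$ and $r(x)$ by item 3. It therefore bounds $y$ and $p$. ∎

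We shall add convex quadratics to $E$. The resulting gradient is still available from one evaluation.

**Lemma 3** (Sufficient decrease). Let $F=E+Q$, where $Q$ is quadratic with $0\preceq\nabla^2Q\preceq6I$, and put

$$H(x)=\nabla F(P(x))=r(x)+\nabla Q(P(x)).$$

Then $F$ is $10$-smooth and $H$ is $15$-Lipschitz. The *DYS step for $F$*, defined by $x^+=x-H(x)/50$, satisfies

$$F(P(x^+))\le F(P(x))-\tfrac1{200}\|H(x)\|^2.$$

*Proof.* The constants follow from Proposition 3. Moreover, $P(x^+)-P(x)$ differs from $-H(x)/50$ by at most $\|H(x)\|/100$. The descent lemma gives a decrease of at least $\big(\frac1{100}-5(\frac3{100})^2\big)\|H(x)\|^2$. ∎

## 4 High-Order Extrapolation

Both algorithms follow a curve of zeros of $H(\cdot,t)$ as a scalar $t$ varies. Newton's method may converge only in a very thin tube around this curve. Extrapolation of high order lets us take long steps and still land in the tube.

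A *Newton step* for a map $H$ at $z$ will mean the following Steffensen-type step. Put $\omega=\|H(z)\|$, let $A$ have columns $(H(z+\omega e_i)-H(z))/\omega$, and set $z^+=z-A^{-1}H(z)$. If $\omega=0$ or $A$ is singular, set $z^+=z$. The step costs at most $n+1$ evaluations.

**Lemma 4.** Let $H$ be $15$-Lipschitz, let $\rho\le1/(33\sqrt n)$, and let $z^\star$ be a $\rho$-regular zero of $H$. If $\delta=\|z-z^\star\|\le\rho^3$, then $\|z^+-z^\star\|\le\delta^2/\rho^3$.

*Proof.* With $J=DH(z^\star)$, we have $\|H(z)-J(z-z^\star)\|\le\delta^2/(2\rho)$. If $\omega=0$, this forces $\delta=0$. Otherwise $\omega\le15\delta$, so $\|A-J\|\le16\sqrt n\,\delta/\rho\le\rho/2$ and $\|A^{-1}\|\le2/\rho$. Therefore

$$\|z^+-z^\star\|\le\frac2\rho\Big(16\sqrt n+\frac12\Big)\frac{\delta^2}{\rho}\le\frac{\delta^2}{\rho^3}.\qquad∎$$

> **Algorithm 4.1: $\operatorname{Model}(H,t_0,x,\rho,q)$**
>
> 1. Put $t_i=t_0+i\rho^8$. For $i=0,\dots,q-1$:
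>    - set $\hat\xi_0=x$ if $i=0$, and $\hat\xi_i=\sum_{l=1}^i(-1)^{l-1}\binom il\xi_{i-l}$ otherwise;
>    - obtain $\xi_i$ from $\hat\xi_i$ by $\lceil\log_2(14q/\max\{i,1\})\rceil$ Newton steps for $H(\cdot,t_i)$.
> 2. Return the polynomial $\pi$ of degree less than $q$ with $\pi(t_i)=\xi_i$ for all $i$.

For $i=2$, the predictor is the FISTA-type extrapolation $\xi_1+(\xi_1-\xi_0)$. Since $q^q/q!\le e^q$, the algorithm uses at most $8q$ Newton steps.

**Lemma 5.** Suppose that $\rho\le1/(33\sqrt n)$, that $q,M\le1/\rho$, and that $s\ge2\rho$. Let $\chi$ be holomorphic and bounded by $M$ on the disc $|t-t_0|\le s$. Assume that each $H(\cdot,t_i)$ is $15$-Lipschitz and has $\chi(t_i)$ as a $\rho$-regular zero, and that $\|x-\chi(t_0)\|\le\rho^4$.

If $\rho\le\kappa\le\min\{1,s/2\}$, then for all real $t$ with $|t-t_0|\le\kappa$,

$$\|\pi(t)-\chi(t)\|\le M(4\kappa/s)^q+\rho^{5q}.$$

*Proof.* Cauchy's estimate gives $\|\chi^{(i)}\|\le i!\,M(2/s)^i$ within distance $s/2$ of $t_0$. We first show by induction that

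$$\|\xi_i-\chi(t_i)\|\le\rho^{14q}.\tag{3}$$

Let $i\ge1$. With exact data, the error of the predictor is an $i$-th finite difference of $\chi$. Its norm is at most $\rho^{8i}i!\,M(2/s)^i\le\rho^{5i}$. The errors in the data add at most $2^i\rho^{14q}\le\rho^{5i}$. Hence $\|\hat\xi_i-\chi(t_i)\|\le\rho^{4i'}$ with $i'=\max\{i,1\}$, and this also holds for $i=0$. By Lemma 4, the error after $j$ Newton steps is at most $\rho^3\rho^{(4i'-3)2^j}\le\rho^{i'2^j}$. This proves (3).

Since $|t-t_i|\le2\kappa$, interpolation of the exact values has error at most $M(2/s)^q(2\kappa)^q$. The absolute values of the Lagrange basis polynomials at $t$ sum to at most $q(2\rho^{-8})^{q-1}\le\rho^{-9q}$. Together with (3), this gives the result. ∎

## 5 High-Order DYS with Line-search

Fix $x^0$, a tolerance $\varepsilon>0$ and a positive number $\Delta\ge\gamma(\varphi^\gamma(x^0)-\inf\varphi)$. Put

$$\mu=\min\Big\{\frac{\varepsilon^2}{16\Delta},\frac1{400}\Big\},\qquad R=2\sqrt{\Delta/\mu}.$$

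We replace $x$, $P$, $r$ and $E$ by $(x-x^0)/R$, $(P-P(x^0))/R$, $r/R$ and $(E-E(P(x^0)))/R^2$. Proposition 3(1)–(2) and Lemma 3 remain valid, and now

$$x^0=0,\qquad P(0)=0,\qquad E(0)=0,\qquad E\ge-\mu/4.$$

We seek an approximate critical point of $F_n(p)=E(p)+\frac\mu2\|p\|^2$.

The method ties the coordinate $p_d$ to a scalar $\tau$ by a quadratic penalty, and follows a curve of critical points as $\tau$ moves. When it cannot follow the curve any further, it calls itself on the penalized function. Once all coordinates are tied, the function is strongly convex.

Define tolerances by $\eta_n=\mu$, $\rho_d=\eta_d^{3n+10}$ and $\eta_{d-1}=\rho_d^6$. In the algorithm, $p$ always denotes $P(x)$ for the current point $x$.

> **Algorithm 5.1: $\operatorname{Solve}_d(F,x)$**, with $\eta=\eta_d$
>
> 1. If $\|\nabla F(p)\|\le\eta$, return $x$. If $d=0$, take DYS steps for $F$ until this holds, and return $x$.
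> 2. Take one DYS step for $F$. Draw $a$ uniformly from $B(0;\eta^3)$. Put $\rho=\rho_d$, $q=\lceil\log_2(1/\rho)\rceil$ and
> $$G(p,\tau)=F(p)+\langle a,p\rangle+\tfrac52(p_d-\tau)^2,\qquad H(x,\tau)=\nabla_pG(P(x),\tau).$$
> 3. Set $\tau\leftarrow p_d$ and $x\leftarrow\operatorname{Solve}_{d-1}(G(\cdot,\tau),x)$.
> 4. While $5|p_d-\tau|>\eta/2$, perform the following *round*.
>    - Compute $\pi=\operatorname{Model}(H,\tau,x,\rho,q)$.
>    - For each $\tau'=\tau\pm2^{-j}$ with $0\le j\le q$, obtain $x'$ from $\pi(\tau')$ by two Newton steps for $H(\cdot,\tau')$.
>    - Call $(x',\tau')$ *admissible* if $\|H(x',\tau')\|\le\rho^6$ and $G(P(x'),\tau')\le G(p,\tau)-\eta^5$.
>    - If there is an admissible pair, move to one with the least value of $G$. Otherwise repeat Step 3; this is a *fallback*.
> 5. Return $x$.

The full method is the call $\operatorname{Solve}_n(F_n,0)$.

### 5.1 Convergence Analysis for High-Order DYS with Line-search

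We first check that the method is correct for every outcome of the random choices.

**Lemma 6** (Well-definedness). Every call $\operatorname{Solve}_d(F,x)$ made by the method terminates. It returns a point with $\|\nabla F(p)\|\le\eta_d$ and does not increase $F$. If $d\ge1$, it has at most $\eta^{-5}$ rounds, and each round starts with

$$\|p\|<1,\qquad\|x\|<2,\qquad|\tau|\le2,\qquad\|H(x,\tau)\|\le\rho^6.\tag{4}$$

Each round lowers $G$ by at least $\eta^5$, and a fallback lowers it by at least $\eta^3$.

*Proof.* Every function $F$ or $G(\cdot,\tau)$ that occurs is the sum of $F_n$, non-negative penalties on distinct coordinates, and a linear form of norm at most $\sum_d\eta_d^3\le\mu/8$. So Lemma 3 applies to it. Even without the penalties, it is at least $-1$ everywhere and is positive for $\|p\|\ge1$.

We use induction on $d$, for calls whose input value $F^{\rm in}$ is at most $0$. The initial call is of this kind, and the case $d=0$ follows from Lemma 3.

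Let $d\ge1$. After Step 2, with $\tau=p_d$, we have

$$G\le F^{\rm in}-\eta^2/200+\eta^3\le F^{\rm in}-\eta^3 .$$

From then on $G$ never increases, so all inner calls have non-positive input values and (4) holds. In a fallback, resetting $\tau$ lowers $G$ by at least $\frac52(\eta/10)^2\ge\eta^3$. Every other round lowers it by at least $\eta^5$. As $-1\le G\le0$, there are at most $\eta^{-5}$ rounds.

On exit, $F\le G+\eta^3\le F^{\rm in}$ and $\|\nabla F\|\le\rho^6+\eta^3+\eta/2\le\eta$. ∎

The next lemma is the main estimate. It shows that the number of fallbacks stays bounded as the tolerance tends to zero.

**Lemma 7.** Let $(f,g,h)$ range over a tame family. Conditionally on its input, a call $\operatorname{Solve}_d$ with $d\ge1$ has at most $C\log(1/\eta)$ rounds and at most $C$ fallbacks in expectation.

*Proof.* All sets and maps below range over tame families, because $\gamma$, the normalization, the tolerances and the coefficients of the quadratics are finitely many extra parameters. By Lemma 6, we may assume that $\eta$ is smaller than any given constant.

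*Step 1: the critical curve.* We have $H(x,\tau)=\Phi(x)-v(\tau)$, where

$$\Phi(x)=\nabla F(P(x))+5P_d(x)e_d,\qquad v(\tau)=5\tau e_d-a.$$

The map $\Phi$ is $15$-Lipschitz and does not depend on $a$. Let $T$ be the set of $\tau\in[-3,3]$ for which $v(\tau)$ is bad in the sense of Lemma 2. Each $\tau$ lies in $T$ with probability at most $C\rho\eta^{-3n}=C\eta^{10}$. By Markov's inequality, $T$ has length at most $\eta^5$ with probability at least $1-C\eta^5$.

By Lemma 6, the complementary event contributes at most $C$ to both expectations. We therefore fix $a$ such that $T$ has length at most $\eta^5$. The rest of the argument is deterministic.

Consider

$$\Gamma=\{(\tau,x):\tau\in[-3,3]\setminus T,\ \|x\|<3,\ H(x,\tau)=0\}.$$

At each of its points, $x$ is $\rho$-regular for $H(\cdot,\tau)$, so the fibres of $\Gamma$ are discrete. By Proposition 1 and Lemma 1, there is a set $Z$ of at most $C$ points, containing $\pm3$ and the boundary of $T$, with the following property. Over each interval of $[-3,3]\setminus Z$, the set $\Gamma$ consists of at most $C$ graphs $\chi$, called *branches*, and each branch satisfies:

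- (a) $\chi$ is holomorphic and bounded by $C_0$ on the disc of radius $\operatorname{dist}(\tau,Z)/C_0$ about each $\tau$ in its interval;
- (b) the function $\sigma(\tau)=5(\tau-P_d(\chi(\tau)))$ satisfies one of $\sigma\ge\eta/4$, $\sigma\le-\eta/4$ or $|\sigma|<\eta/4$ on the whole interval.

Put $V(\tau)=G(P(\chi(\tau)),\tau)$. Since $\nabla_pG$ vanishes along the branch and $P\circ\chi$ is locally Lipschitz, we have $V'=\sigma$.

*Step 2: rounds near exceptional parameters.* For $\delta\in\{\eta^5,\eta^3\}$, let $U_\delta$ be the set of $\tau\in[-3,3]$ that lie in $T$ or within distance $\delta$ of $Z$. Its length is at most $C\delta$. Put

$$S_\delta=\{(p,\tau):\|p\|\le1,\ \tau\in U_\delta,\ \|\nabla_pG(p,\tau)\|\le\rho^6\}.$$

Along an arc in $S_\delta$ given by Proposition 1(2), the variation of $p$ is at most $C$ and that of $\tau$ is at most $C\delta$. Also $|\partial_\tau G|\le20$ on $S_\delta$. So $G$ varies by at most $C\rho^6+C\delta\le C\delta$ on each component, and $G(S_\delta)$ is covered by $C$ intervals of length $C\delta$. The decreases in Lemma 6 now give two bounds:

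- at most $C$ rounds start with $\tau\in U_{\eta^5}$;
- at most $C$ fallback rounds start with $\tau\in U_{\eta^3}$.

*Step 3: a round on a branch.* Suppose that a round starts at $(x,\tau)$ with $\tau\notin U_{\eta^5}$. Since $v(\tau)$ is not bad, (4) shows that $x$ is $\rho$-regular. The map $z\mapsto z-D\Phi(x)^{-1}H(z,\tau)$ is $\frac12$-Lipschitz on the closed ball of radius $2\rho^5$ about $x$, and it moves $x$ by at most $\rho^5$. It therefore has a fixed point in that ball. Hence some branch satisfies

$$\|x-\chi(\tau)\|\le2\rho^5,\qquad|G(P(x),\tau)-V(\tau)|\le45\rho^{10}\le\rho^9.\tag{5}$$

We assign the round to this branch. The loop condition gives $|\sigma(\tau)|\ge\eta/4$. By (b) and symmetry, we may assume that $V'\le-\eta/4$ on the whole branch.

Let $s=\operatorname{dist}(\tau,Z)/C_0$, and let $\kappa$ be the power of two in $(2^{-9}s,2^{-8}s]$. Since $s\ge\eta^5/C_0$, we have $\rho\le\kappa\le1$. Thus $\tau'=\tau+\kappa$ is one of the trial values. By (a) and Lemma 5,

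$$\|\pi(\tau')-\chi(\tau')\|\le C_02^{-6q}+\rho^{5q}\le\rho^4.$$

By Lemma 4, two Newton steps give $\|x'-\chi(\tau')\|\le\rho^7$. Therefore

$$\|H(x',\tau')\|\le\rho^6,\qquad G(P(x'),\tau')\le V(\tau+\kappa)+\rho^9.\tag{6}$$

If $\tau\notin U_{\eta^3}$, this pair lowers $G$ by at least $\kappa\eta/4-2\rho^9\ge\eta^4/C\ge\eta^5$, so it is admissible. Hence every fallback round starts in $U_{\eta^3}$. By Step 2, there are at most $C$ fallbacks.

*Step 4: counting the rounds on a branch.* Take a round as in Step 3 that is not a fallback. It ends with $G\le V(\tau+\kappa)+\rho^9$. Indeed, the pair in (6) is either admissible or has a larger value than every admissible pair.

Suppose that a later round assigned to the same branch starts at $\tilde\tau$. Then (5) gives $V(\tilde\tau)\le V(\tau+\kappa)+2\rho^9$, and so

$$\tilde\tau\ge\tau+\kappa-8\rho^9/\eta\ge\tau+\operatorname{dist}(\tau,Z)/C.$$

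From one such round to the next, the distance to $Z$ thus grows geometrically in the first half of the interval and shrinks geometrically in the second. This distance lies between $\eta^5$ and $3$. So each of the at most $C$ branches receives at most $C\log(1/\eta)$ such rounds. Adding the rounds counted in Steps 2 and 3 completes the proof. ∎

**Theorem 1** (Polylogarithmic complexity). For every tame family of triples $(f,g,h)$ there is a constant $C$ with the following property. For every member and step size satisfying Assumption 1, and for all $x^0$, $\Delta$ and $\varepsilon$ as above, Algorithm 5.1 returns a point such that, in the original variables,

$$\|r(x)\|\le\varepsilon,\qquad\operatorname{dist}(0,\partial\varphi(w))\le\frac{6\varepsilon}{5\gamma},\qquad\varphi(w)\le\varphi^\gamma(x^0).$$

The expected number of evaluations is at most

$$C\log^2\big(2+\Delta/\varepsilon^2\big).$$

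*Proof.* By Lemma 6, the normalized output satisfies $F_n(p)\le0$, $\|p\|<1$ and $\|\nabla F_n(p)\|\le\mu$. Hence $E(p)\le0$ and $\|\nabla E(p)\|\le2\mu$. Since $2\mu R\le\varepsilon$, Proposition 3 gives the three inequalities.

Let $W_d$ be the supremum of the conditional expected cost of a call at level $d$. At level $0$ the function is $1$-strongly convex and its initial gap is at most $1$. By Lemma 3, each step multiplies the gap by at most $0.99$. Thus $W_0\le C\log(1/\eta_0)$.

For $d\ge1$, a round costs at most $Cq$ evaluations apart from its inner call. Whether an inner call is made is decided before its random choices are drawn. Lemma 7 therefore gives

$$W_d\le C\log^2(1/\eta_d)+CW_{d-1}.$$

Each $\eta_d$ is a power of $\mu$ whose exponent depends only on $n$ and $d$. Hence $W_n\le C\log^2(1/\mu)$. ∎

## 6 Anchored High-Order DYS

For a fixed problem, the asymptotic rate can be improved further. We return to the original variables. For an anchor $c\in\mathbb R^n$ and a parameter $\mu\in(0,1]$, put

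$$F_\mu(p)=E(p)+\tfrac\mu2\|p-c\|^2,\qquad H(x,\mu)=r(x)+\mu(P(x)-c).$$

For a generic anchor and small $\mu$, the zeros of $H(\cdot,\mu)$ are nondegenerate even when those of $r$ are not. They are also analytic in a fractional power of $\mu$. We extrapolate in this power to pass from $\mu$ to $\mu^2$, and an integer $m$ adapts to the unknown exponents.

> **Algorithm 6.1: Anchored high-order DYS**
>
> **Input:** $x,c\in\mathbb R^n$. Set $m=1$ and $\mu=2^{-12}$. For $k=0,1,2,\dots$:
>
> 1. Take DYS steps for $F_\mu$ until $\|H(x,\mu)\|\le\mu^{6m}$. Put $x^k=x$.
> 2. Put $\nu=m!$ and $\tilde H(\cdot,t)=H(\cdot,\mu t^\nu)$. Compute
> $$\pi=\operatorname{Model}(\tilde H,1,x,\mu^m,56m\nu),\qquad x^+=\pi(\mu^{1/\nu}).$$
> 3. If $\|H(x^+,\mu^2)\|\le\mu^{12m}$ and $\|x^+-x\|\le\mu^{1/m}$, *accept*: set $(x,\mu)\leftarrow(x^+,\mu^2)$.
> 4. Otherwise *reject*: set $m\leftarrow m+1$ and then $\mu\leftarrow\min\{\mu^2,2^{-12\,m!}\}$.

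### 6.1 Convergence Analysis for Anchored High-Order DYS

In this section, tameness is needed only on bounded sets.

**Assumption 2.** The function $\varphi$ is level-bounded, and the restrictions of $P$ and $r$ to every ball are tame.

The second condition holds whenever $f$, $g$ and $h$ are tame.

**Lemma 8.** Let Assumption 2 hold, and let $K$ be a closed ball. For almost every $c$, there are $\mu_*\in(0,1)$, positive integers $\nu_0$ and $N$, and finitely many maps $\chi_j$, holomorphic on $|z|\le\mu_*^{1/\nu_0}$, such that for $0<\mu\le\mu_*$:

1. the zeros of $H(\cdot,\mu)$ in $K$ are the points $\chi_j(\mu^{1/\nu_0})$;
2. each of these zeros is $\mu^N$-regular;
3. every $x\in K$ with $\|H(x,\mu)\|\le\mu^N$ lies within distance $2\mu^{-N}\|H(x,\mu)\|$ of one of them.

*Proof.* The equation $H(x,\mu)=0$ says that $\Theta_\mu(x)=c$, where $\Theta_\mu=P+r/\mu$. Call $(c,\mu)$ exceptional if there is a solution in $K$ at which $\Theta_\mu$ is not locally $C^2$ or has a singular Jacobian.

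For fixed $\mu$, the exceptional anchors form a null set. This follows from Proposition 1(1), the Lipschitz continuity of $\Theta_\mu$ and Sard's theorem. By Fubini's theorem, for almost every $c$ the exceptional values of $\mu$ form a null set. That set is tame, and hence finite.

Fix such a $c$. For small $\mu$, all zeros in $K$ are nondegenerate. By Proposition 1(4)–(5), they form finitely many bounded Puiseux arcs, which proves item 1. Along each arc, the supremum of the $\rho$ for which the zero is $\rho$-regular is a positive tame function of $\mu$. So all these zeros are $\mu^{N_1}$-regular for some $N_1$.

At distance $\delta\le\mu^{2N_1}$ from such a zero, Taylor's formula gives $\|H\|\ge\mu^{N_1}\delta/2$. Now consider the points of $K$ at distance at least $\mu^{2N_1}$ from all zeros in $K$. They form a compact set, and the minimum of $\|H(\cdot,\mu)\|$ on it (taken as $1$ if it is empty) is a positive tame function of $\mu$. This minimum exceeds $\mu^N$ for some $N\ge N_1$ and all small $\mu$. Items 2 and 3 follow. ∎

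**Theorem 2** (Quadratic convergence). Let Assumptions 1 and 2 hold. For almost every anchor $c$ and every starting point, Algorithm 6.1 rejects only finitely many times and uses a bounded number of evaluations per iteration. Its iterates converge to a point $x^\star$ with $r(x^\star)=0$, and there is $\vartheta\in(0,1)$ such that

$$\|x^k-x^\star\|\le2\vartheta^{2^k}\quad\text{for all large }k.$$

The point $\operatorname{prox}_{\gamma g}(x^\star)$ is stationary for $\varphi$, and it is approximated within $\varepsilon$ after $O(\log\log(1/\varepsilon))$ evaluations.

*Proof.* Choose $c$ such that Lemma 8 holds for every ball of integer radius about the origin. Step 1 of the algorithm terminates by Lemma 3, since $F_\mu$ is bounded below. Throughout the run we have $\mu\le2^{-12\,m!}$.

*Boundedness.* DYS steps and reductions of $\mu$ do not increase the current value $F_\mu(P(x))$. An accepted step increases it by at most

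$$\tfrac32\mu^{6m}\mu^{1/m}+5\big(\tfrac32\mu^{1/m}\big)^2\le\mu^{1/m}.$$

For fixed $m$, the quantity $\mu^{1/m}$ starts at or below $2^{-12(m-1)!}$ and is squared at each acceptance. The total increase is therefore less than $1$. By Proposition 3, all $x^k$ lie in a closed ball $K$ of integer radius about the origin. We apply Lemma 8 to $K$, and let $M$ bound all the maps $\chi_j$.

*Acceptance for large $m$.* Let $m\ge\max\{N,2\nu_0\}$, and put $\rho=\mu^m$ and $q=56m\nu$. Since $\mu\le2^{-12\,m!}$, for all sufficiently large $m$ we have

$$\mu\le\mu_*^2,\qquad\rho\le1/(33\sqrt n),\qquad q\le1/\rho,\qquad M+1\le1/\rho.$$

By Lemma 8(3), the current point $x$ lies within $2\rho^5\le\rho^4$ of some $\chi_j(\mu^{1/\nu_0})$. Since $\nu_0$ divides $\nu$, the map

$$\chi(t)=\chi_j\big(\mu^{1/\nu_0}t^{\nu/\nu_0}\big)$$

is holomorphic and bounded by $M$ for $|t|\le(\mu_*/\mu)^{1/\nu}$.

Put $u=\mu^{-1/(4\nu)}\ge8$. The radius above is at least $u^2\ge1+4u$, so this disc contains the disc $|t-1|\le4u$. At the nodes of Algorithm 4.1 we have $\mu\le\mu t_i^\nu\le\mu_*$. Hence $\chi(t_i)$ is a $\rho$-regular zero of $\tilde H(\cdot,t_i)$. Lemma 5, with $s=4u$ and $\kappa=1$, gives

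$$\|x^+-\chi(\mu^{1/\nu})\|\le Mu^{-q}+\rho^{5q}\le(M+1)\rho^{14}\le\rho^{13}.$$

The point $\chi(\mu^{1/\nu})=\chi_j(\mu^{2/\nu_0})$ is a zero of $H(\cdot,\mu^2)$. Therefore $\|H(x^+,\mu^2)\|\le15\rho^{13}\le\mu^{12m}$. If $M'$ is a common Lipschitz constant of the $\chi_j$, then also

$$\|x^+-x\|\le\rho^{13}+2\rho^5+M'\mu^{1/\nu_0}\le\mu^{1/m}$$

for large $m$. Both tests are thus passed whenever $m$ exceeds some threshold, and there are only finitely many rejections.

*The rate.* After the last rejection, $m$ is constant and $\mu_{k+1}=\mu_k^2$. An accepted point already passes the next test in Step 1, so the cost per iteration is bounded.

For large $k$, we have $\|x^{k+1}-x^k\|\le\mu_k^{1/m}=\vartheta^{2^k}$ with a fixed $\vartheta\in(0,1)$. Summation gives convergence and the stated bound. Finally,

$$\|r(x^k)\|\le\mu_k^{6m}+\mu_k\|P(x^k)-c\|\to0,$$

so $r(x^\star)=0$. The remaining claims follow from Proposition 3(3) and the Lipschitz continuity of $\operatorname{prox}_{\gamma g}$. ∎

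## 7 High-Order PnP-DYS for Image Restoration

Let $\mathcal D_\sigma=I-\nabla g_\sigma$ be a gradient-step denoiser, where $g_\sigma\ge0$ is $C^2$ and $\nabla g_\sigma$ is $L_\sigma$-Lipschitz with $L_\sigma<1$. By [12, Proposition 5], we have $\mathcal D_\sigma=\operatorname{prox}_{\phi_\sigma}$ for an $\frac{L_\sigma}{1+L_\sigma}$-weakly convex function $\phi_\sigma$. Its additive constant can be chosen so that $\phi_\sigma\ge g_\sigma$ and its Moreau envelope with parameter $1$ is $g_\sigma$.

The PnP model of [23, 18] is (1) with $f=\phi_\sigma/\gamma$, where $g$ is the data-fidelity term. In this case

$$w=\mathcal D_\sigma(P(x)),\qquad E(P(x))=g_\sigma(P(x))+\gamma\psi(y)-\tfrac12\|y-P(x)\|^2.$$

An evaluation therefore uses the denoiser and its potential at one point, and never requires $\phi_\sigma$.

**Corollary 1.** Let $g$ and $h$ be smooth and tame, with $g+h$ bounded below and $\gamma(L_g+L_h)\le1/5$.

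1. If $g_\sigma$ ranges over a tame family, then Theorem 1 holds for the PnP model. This covers networks of fixed architecture with piecewise polynomial $C^2$ activations, with a constant independent of the weights.
2. If $g_\sigma$ is tame or real analytic, and $g_\sigma/\gamma+g+h$ is coercive, then Theorem 2 holds for the PnP model. This covers softplus networks.

*Proof.* Assumption 1 holds because $\gamma\beta=L_\sigma/(1+L_\sigma)<1/2$ and $\phi_\sigma\ge0$. The function $\phi_\sigma$ is defined from $g_\sigma$ by a first-order formula, which gives item 1.

In item 2, the bound $\phi_\sigma\ge g_\sigma$ makes $\varphi$ level-bounded. The restriction of $\mathcal D_\sigma$ to each ball is tame, so Assumption 2 holds. ∎

**Remark 1.** The sparse quadratic and nuclear-norm completion models of [18] are semialgebraic. For a fixed matrix size, Theorem 1 applies with one constant to all their instances that are bounded below, whatever the data and regularization weights.

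## 8 Conclusion

On tame problems, the sublinear rates associated with the KL exponent are not a limitation of the Davis–Yin oracle. High-order extrapolation with finite-difference Newton corrections reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ expected evaluations, uniformly over a tame family. On each fixed level-bounded problem, $O(\log\log(1/\varepsilon))$ evaluations suffice.

We do not know whether the uniform bound can be lowered to $O(\log(1/\varepsilon))$ by a method that does not know the family. A numerically stable limited-memory version also remains to be found.
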